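# On the critical speed of retinal anticipation by lateral inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rectified bipolar–amacrine network of Souihel and Cessac, with nearest-neighbour inhibition and without gain control. We determine its non linear response to a wide bar moving at constant speed, far from the edge where the bar enters. The result holds on a chain, and on a square lattice whose edge selects one of the two checkerboards.

If the bar is at least as fast as the alternating "push-pull" wave of the network, the anticipation time of ganglion cells tends to $(\tau_A+\tau_B)g/(1+g)$ as the width grows. Here $\tau_A,\tau_B$ are the synaptic times and $g$ is the loop gain, which can be far beyond the threshold of linear instability. If the bar is slower, the limit is zero. In an explicit range of speeds below this jump, every other bipolar cell emits a weak pulse at the onset of the bar. The average bipolar anticipation is then large, although ganglion cells do not anticipate.

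***Keywords—*** Retina, motion anticipation, lateral inhibition, rectification, spreading speed

## 1 Introduction

Photo-transduction is slow, and an object has moved by the time the retina reports it. Part of this delay is compensated in the retina itself, where the response of ganglion cells (GCells) to a moving bar peaks early. This was first explained by local gain control [3, 5].

Souihel and Cessac [13] proposed that a collective mechanism could contribute too. In their model, bipolar cells (BCells) inhibit each other through amacrine cells (ACells). With nearest-neighbour connections, the first mode to become unstable alternates in sign from cell to cell. They call it the push-pull mode, and relate its growth to an increase of the anticipation time averaged over BCells. As the coupling grows, their simulations show three regimes: a weak cross-inhibition (A), an opposition between neighbours with a large average anticipation (B), and the complete inhibition of every other cell (C).

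Their mathematical analysis of this network is linear. Later work studied its piecewise linear structure [4] and its receptive fields [10], and found a preferred speed for anticipation by feedback inhibition [7]. We know of no result that determines the response of the rectified network to a moving bar beyond the linear instability. In that range two propagations compete. The bar switches cells on at its own speed, and the push-pull mode spreads among the active cells at another. *What happens to anticipation when the push-pull wave can keep up with the bar?*

Our first contribution is an answer for wide bars, without gain control, far from the edge of the retina. In two dimensions it requires a parity condition on that edge. GCells anticipate precisely when the bar is at least as fast as the wave. Their anticipation increases with the coupling, passes through the linear instability unaffected, and then drops discontinuously to zero. For these stimuli, therefore, a wave that accompanies the bar destroys anticipation.

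Our second contribution is a second critical speed which, in the same setting, separates partial from complete inhibition. Between the two speeds, half of the BCells peak very early with a vanishing amplitude. An anticipating solution still exists there, but we show on the chain that an arbitrarily small input to one cell destroys it for ever.

Several of the ideas we use have a history.

- The competition between an imposed speed and a spreading speed is classical for patterns and populations [2, 9, 14, 15].
- Stimulus-locked waves were studied in neural fields [8], and lateral inhibition behind a front in development [12].
- The link between checkerboards and period-two orbits of a decreasing map was used by Arcak [1] for steady states.
- Retinal anticipation has been interpreted as a negative group delay [6].

The main difficulty here is that the set of active cells is unknown and the feedback is not small. We overcome it with a frequency-domain estimate in the manner of Popov and Yakubovich (see [11]). We show that this estimate holds whenever inhibition is not already complete.

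Section 2 presents the model, Section 3 the results and Section 4 their limits. The proofs are in the appendices.

## 2 Material and methods

### 2.1 Retinal organization

Cells lie on $\mathbb Z^d$, $d=1,2$, with spacing $\delta$. We write $i\sim j$ for nearest neighbours. A site is even or odd according to the sum of its coordinates.

The bar moves at speed $v>0$ along a unit vector $e$ with non-negative coordinates. It passes over site $i$ at time $t_i=\delta\,(i\cdot e)/v$. We set $h=\delta/v$ and $h_n=he_n$ for $n=1,\dots,d$.

The retina is a set $\Lambda$ with $\{i\cdot e\ge0\}\subset\Lambda\subset\{i\cdot e\ge-1\}$. Each of its sites carries one BCell and one ACell. We say that $\Lambda$ has an *even edge* if every site outside $\Lambda$ and adjacent to it is odd. The chain $\{0,1,2,\dots\}$ has an even edge. In two dimensions, an example is $\{i\cdot e\ge0\}$ together with the even sites of $\{i\cdot e\ge-1\}$.

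### 2.2 Bipolar and amacrine cells

The voltage of BCell $i$ is $V_{i_{drive}}+P_i$. Starting from rest, the dynamics is
$$
\frac{dP_i}{dt}=-\frac{P_i}{\tau_B}-w^-\sum_{j\sim i}V_{A_j},\qquad
\frac{dV_{A_i}}{dt}=-\frac{V_{A_i}}{\tau_A}+w^+R_i,\qquad
R_i=[V_{i_{drive}}+P_i-\theta_B]_+ ,
$$
where $w^\pm>0$, $[x]_+=\max(x,0)$, and all variables vanish outside $\Lambda$.

This is the nearest-neighbour model of [13] without gain control. It is also their model with the piecewise linear gain, when the contrast is low enough for that gain to stay equal to $1$.

Put $w^2=w^+w^-$, $\alpha=1/\tau_A$, $\beta=1/\tau_B$ and $T=\tau_A+\tau_B$. The kernel of the loop BCell–ACell–BCell is
$$
\gamma(t)=w^2\int_0^te^{-\alpha s-\beta(t-s)}\,ds\quad(t\ge0),\qquad\gamma(t)=0\quad(t<0).
$$

### 2.3 Stimulus

We take $V_{i_{drive}}(t)-\theta_B=D(t-t_i)$. The function $D$ is bounded, Lipschitz, and positive exactly on a bounded interval $]t_{on},t_{off}[$. We write $D_+=[D]_+$.

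The response of cell $i\in\Lambda$ in its own time, $r_i(t)=R_i(t+t_i)$, satisfies
$$
r_i(t)=\Big[D(t)-\sum_{j\sim i}(\gamma*r_j)(t+t_i-t_j)\Big]_+ .\tag{1}
$$
The solution exists and is unique, because the dynamics is Lipschitz on bounded sequences and no cell responds before $t_{on}-h$.

A *wide bar* is a drive $D(t)=f(\varepsilon t)$ with $\varepsilon$ small. We assume that:

- $f$ is $C^3$ and is bounded together with its first three derivatives;
- $f$ is positive exactly on $]x_{on},x_{off}[$, with $f'(x_{on})>0>f'(x_{off})$;
- $f$ has a unique global maximum, at $0$, and $f''(0)<0$.

The Gaussian pulse of width $\sigma$ in [13, eq. (3)] is an example, with $\varepsilon=v/\sigma$, provided that it exceeds the threshold $\theta_B>0$. Constants $c,C>0$ and those implied by $O(\cdot)$ may depend on $f$ and on all parameters except $\varepsilon$.

### 2.4 Ganglion cells and anticipation time

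The GCell at site $k$ pools the BCells with Gaussian weights $W_j=a_pe^{-\delta^2|j|^2/2\sigma_p^2}$. Its voltage, in its own time, is
$$
Y_k(t)=\sum_jW_j\,r_{k+j}(t-t_j).
$$
The drive of a wide bar peaks at time $0$. We therefore define the *anticipation time* of a non-zero response as $\Delta=-t_{max}$, where $t_{max}$ is a time at which the response is maximal. Our estimates hold for every choice of $t_{max}$.

## 3 Results

### 3.1 Two critical speeds

If all the neighbours of a cell have the same response $r$, equation (1) gives this cell the response
$$
F(r)=[D-\Gamma*r]_+,\qquad\Gamma(s)=\sum_{n=1}^d\big(\gamma(s+h_n)+\gamma(s-h_n)\big).
$$
The kernel $\Gamma$ is positive on $]-\max h_n,\infty[$. It has mass on negative times because upstream neighbours see the bar first. We have
$$
\int\Gamma=g:=2d\,w^2\tau_A\tau_B,\qquad\int s\,\Gamma(s)\,ds=gT,
$$
$$
L(\lambda):=\int e^{-\lambda s}\,\Gamma(s)\,ds=\frac{2w^2\sum_n\cosh(\lambda h_n)}{(\lambda+\alpha)(\lambda+\beta)} .
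$$
The linear instability found in [13] corresponds, on a large lattice, to $g>1$. For $g\le1$ we set both critical speeds to zero. Assume now that $g>1$.

**The speed of the push-pull wave.** Where all cells are active, the linearized equations have alternating solutions $(-1)^{i_1+\dots+i_d}e^{\lambda(\mu)t-\mu\delta\,i\cdot e}$. Here $\lambda(\mu)$ is the larger root of
$$
(\lambda+\alpha)(\lambda+\beta)=2w^2\sum_n\cosh(\mu\delta e_n).
$$
Their spreading speed, in the usual sense [14, 15], is
$$
v_*=\min_{\mu>0}\frac{\lambda(\mu)}{\mu}.
$$
The minimum exists and is positive, since the ratio is positive and diverges at both ends. Taking $\lambda=\mu v$ gives
$$
v\ge v_*\iff L(\lambda)\le1\ \text{ for some }\lambda>0.\tag{2}
$$
This also holds for $g\le1$, because $L(0)=g$ and $L'(0)<0$.

**The silencing speed.** Near its onset, the drive of a wide bar is a ramp. The inhibition sent by neighbours that follow this ramp, minus the ramp itself, is
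$$
Q(s)=\int\Gamma(y)\,[s-y]_+\,dy-s,\qquad s\ge0 .
$$

**Proposition 1.** *If $g>1$, there is a speed $v_s$ such that $\min Q$ is positive for $v<v_s$, zero at $v_s$, and negative for $v>v_s$. It satisfies $0<v_s<v_*$. For every $g$,*
$$
v\ge v_s\ \Longrightarrow\ \int_{-\infty}^0\Gamma\le1 .\tag{3}
$$

On the chain, neglecting the leaks $\alpha,\beta$ in these formulas gives $v_*\approx1.37\,w\delta$ and $v_s=3w\delta/\sqrt8\approx1.06\,w\delta$.

### 3.2 Response to a bar of any width

The map $F$ reverses the order of functions. Its even iterates starting from $0$ therefore increase, and its odd iterates decrease. Let
$$
r^-=\lim_mF^{2m}(0),\qquad r^+=\lim_mF^{2m+1}(0).
$$
Then $0\le r^-\le r^+\le D_+$ and $r^\pm=F(r^\mp)$.

**Theorem 1.** *The following holds for any bar.*

1. *As $i\cdot e\to\infty$, we have $r^--o(1)\le r_i\le r^++o(1)$ uniformly in time. If the edge is even, $r_i\to r^+$ on even sites and $r_i\to r^-$ on odd sites.*
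2. *If $v\ge v_*$, then $r^+=r^-$.*
3. *We have $r^-=0$ if and only if $\Gamma*D_+\ge D_+$. In this case $r^+=D_+$.*

Thus a bar with $v\ge v_*$ eventually evokes the same response in every cell, even when the linear system is strongly unstable. We call the limits of $r_i$ and $Y_k$, along each parity, the *far responses*.

### 3.3 Response to a wide bar

**Theorem 2.** *Consider a wide bar with $\varepsilon$ small enough. If $v<v_*$, assume that the edge is even. The far responses are as follows, uniformly in time.*

**(A)** *If $v\ge v_*$, then $r^+=r^-=D_+/(1+g)+O(\sqrt\varepsilon)$. All BCells and GCells have the anticipation time*
$$
\Delta=(\tau_A+\tau_B)\,\frac{g}{1+g}+O(\sqrt\varepsilon).\tag{4}
$$

*If $v<v_*$, then $r^+=D_++O(\sqrt\varepsilon)$ and $r^-=O(\sqrt\varepsilon)$. Even BCells and all GCells have the anticipation time*
$$
\Delta=O(\sqrt\varepsilon).\tag{5}
$$
*The odd BCells distinguish two cases.*

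**(B)** *If $v_s<v<v_*$, then $r^-$ is not zero and is supported in $[t_{on},t_{on}+C\varepsilon^{-1/2}]$. Odd BCells have the anticipation time $|x_{on}|/\varepsilon+O(\varepsilon^{-1/2})$.*

**(C)** *If $v<v_s$, then $r^-=0$ and $r^+=D_+$ exactly.*

At $v=v_s$, estimate (5) holds, but we do not decide whether $r^-$ vanishes.

The main term of (4) is the low-frequency group advance of the linear loop. The theorem shows that the rectified network follows it far beyond $g=1$, and locates the point where it stops doing so.

**The optimal coupling.** Fix $v$. By (2), regime A is the range $w\le w_*$, where
$$
w_*^2=\max_{\lambda>0}\frac{(\lambda+\alpha)(\lambda+\beta)}{2\sum_n\cosh(\lambda h_n)} .
$$
In the limit $\varepsilon\to0$, the GCell anticipation increases with $w$ up to $w_*$ and is zero beyond. The gain at $w_*$ exceeds $1$, so the jump is larger than $T/2$. A linearly stable network only reaches values below $T/2$.

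**The role of direction.** On the square lattice with $g>1$, the speed $v_*$ decreases strictly as $e$ turns from an axis to a diagonal. This follows from the strict convexity of $x\mapsto\cosh(\mu\delta\sqrt x)$. With even edges, there is thus a range of speeds at which a wide bar is anticipated when it moves diagonally, and not when it moves along an axis.

**Numerical values.** Take the chain of [13], with $\tau_A=100$ ms, $\tau_B=300$ ms, $\delta=30\ \mu$m and $v=3$ mm/s. The formulas give the following thresholds.

| Threshold | $w$ (ms$^{-1}$) |
|---|---|
| Linear instability, $g=1$ | 0.0041 |
| Transition A–B, $v_*=v$ | 0.075 |
| Transition B–C, $v_s=v$ | 0.097 |

### 3.4 Instability of the anticipating wave

One may suspect that the loss of anticipation is only an effect of the edge. We therefore consider the whole chain. A fixed point $r=F(r)$ defines a solution $R_i(t)=r(t-t_i)$, which we call a *uniform wave*.

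**Theorem 3.** *Take the chain $\mathbb Z$, a gain $g>1$, a speed $v_s\le v<v_*$, and a wide bar with $\varepsilon$ small enough. Uniform waves exist, and all of them satisfy (4).*

*Start from any of them, and add to the drive of cell $0$ a continuous, compactly supported input $b\ge0$ with $b(0)>0$. However small $b$ is, all odd BCells sufficiently far downstream have a response $O(\sqrt\varepsilon)$, and all GCells sufficiently far downstream satisfy (5).*

### 3.5 Conclusion

For wide bars, the three regimes come in the same order as in the simulations of [13]. The anticipation averaged over BCells is by far the largest in regime B, where it is about half of the rise time $|t_{on}|$. It is carried, however, by pulses of vanishing amplitude, and it does not survive pooling. The GCells anticipate only in regime A, where the push-pull wave is left behind.

## 4 Discussion

In this model, the loss of anticipation for wide bars is governed by a comparison of two speeds. The spectrum of the network at rest would suggest a much smaller critical coupling. Several restrictions should be kept in mind.

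**Narrow bars and gain control.** Theorems 2 and 3 require a drive that is slow compared with $\tau_A$, $\tau_B$ and $h$. The simulations of [13] use a narrow bar and include gain control. Their example of regime A, $w=0.05$ ms$^{-1}$, lies in our regime A. Their example of regime B, $w=0.3$ ms$^{-1}$, lies in our regime C. We have not reproduced these simulations and claim no quantitative agreement with them. An active gain control breaks the comparison principle used in our proofs.

**Noise.** We let the distance grow before the width, and we include no noise. For $g>1$, a perturbation can be amplified while it crosses the bar, even in regime A. We therefore expect noise to limit the widths for which (4) can be observed.

**Other architectures.** The proofs use the division of the lattice into two sublattices. They do not cover triangular mosaics or random connections. They also leave open the case $v<v_*$ for two-dimensional edges of mixed parity, where the two checkerboards compete.

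# Appendices

## A The silencing speed

**Proof of Proposition 1.** For $g\le1$, statement (3) is obvious. Let $g>1$, and put $\gamma_2(s)=\int\gamma(y)[s-y]_+\,dy$. Then
$$
Q(s)=\sum_n\big(\gamma_2(s+h_n)+\gamma_2(s-h_n)\big)-s .
$$
The derivative $\gamma_2'$ vanishes on $]-\infty,0]$ and increases strictly on $[0,\infty[$. Hence $Q(s)$ increases strictly with $h$ for each $s\ge0$.

Also $Q(s)\ge(g-1)s-gT$, so the minimum is attained in a set which is bounded locally uniformly in $h$. Thus $\min Q$ is continuous and strictly increasing in $h$. Combining this lower bound with $Q(s)\ge\gamma_2(\max h_n)-s$ shows that $\min Q>0$ for large $h$.

At $v=v_*$, choose $\lambda>0$ with $L(\lambda)\le1$. We have $[x]_+\le e^{\lambda x-1}/\lambda$, with equality at only one point. Therefore
$$
Q(1/\lambda)<\frac{L(\lambda)-1}{\lambda}\le0 .
$$
This gives the existence of $v_s$ and the bounds $0<v_s<v_*$.

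Finally, $Q(0)>0$ and $Q'(s)=\int_{-\infty}^s\Gamma-1$. If $\int_{-\infty}^0\Gamma>1$, then $\min Q>0$, so $v<v_s$. **End of proof.**

## B Comparison of even and odd cells

Let $\mathcal K$ be the set of functions $0\le r\le D_+$ with Lipschitz constant at most $\mathrm{Lip}(D)+2d\|\gamma'\|_1\|D_+\|_\infty$. It is convex and compact for the uniform norm. It contains every $r_i$, and $F$ maps it continuously into itself. Hence the limits defining $r^\pm$ are uniform. By Schauder's theorem, $F$ has a fixed point.

**Lemma 1.** *If $p,q\ge0$ are bounded, $p\le F(q)$ and $q\ge F(p)$, then $r^-\le q$.*

**Proof.** We have $q\ge F^0(0)$. If $q\ge F^{2m}(0)$, then $p\le F^{2m+1}(0)$, and so $q\ge F^{2m+2}(0)$. **End of proof.**

**Proof of Theorem 1.** (1) We have $0\le r_i\le D_+=F(0)$. By induction in (1), if $\Lambda$ contains the ball of graph radius $m$ around $i$, then $r_i$ lies between $F^m(0)$ and $F^{m+1}(0)$. This proves the first claim.

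Suppose that the edge is even. For $i\in\Lambda$ define
$$
z_i(t)=\begin{cases}[r^+(t-t_i)-R_i(t)]_+,& i\text{ even},\\ [R_i(t)-r^-(t-t_i)]_+,& i\text{ odd}.\end{cases}
$$
The outer neighbours of $\Lambda$ are odd, and the same formula gives $z_i=0$ there. Since $[x]_+-[y]_+\le[x-y]_+$, we get $z_i\le\sum_{j\sim i}\gamma*z_j$.

Thus $Z=\sup_iz_i$ is bounded, vanishes in the distant past, and satisfies $Z\le2d\,\gamma*Z$. Gronwall's lemma gives $Z=0$. So $r_i\ge r^+$ on even sites and $r_i\le r^-$ on odd sites. With the first claim, this gives the convergence.

(2) The difference $z=r^+-r^-$ is continuous and compactly supported, and $0\le z\le\Gamma*z$. Take $\lambda$ from (2). Suppose that $e^{-\lambda t}z(t)$ has a positive maximum $M$, at $t_0$. Then
$$
M\le\int\Gamma(s)e^{-\lambda s}\,e^{-\lambda(t_0-s)}z(t_0-s)\,ds<L(\lambda)M\le M .
$$
The strict inequality holds because $z(t_0-s)=0$ and $\Gamma(s)>0$ for large $s$. This is a contradiction, so $z=0$.

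(3) The condition $\Gamma*D_+\ge D_+$ means $F^2(0)=0$. This is equivalent to $r^-=0$, and then $r^+=F(0)=D_+$. **End of proof.**

## C Uniform waves

### C.1 An energy estimate

**Lemma 2.** *Suppose that $\int_{-\infty}^0\Gamma\le1$. There is a constant $C$, independent of $D$, such that every fixed point of $F$ satisfies*
$$
\Big\|r-\frac{D_+}{1+g}\Big\|_\infty\le C\,\|D_+'\|_2 .
$$
*For a wide bar, the right-hand side is $O(\sqrt\varepsilon)$.*

**Proof.** *Step 1: a bound on the coupling.* Put $a=(\alpha+\beta)/2$. By Jensen's inequality, $\gamma(t)\ge w^2te^{-at}$ for $t\ge0$. For $x\ge0$,
$$
4e^x-(1+x)(4+x^2)\ge x^2\Big(1-\frac x3+\frac{x^2}6\Big)\ge0 ,
$$
so $1-(1+x)e^{-x}\ge x^2/(4+x^2)$. Applying this with $x=ah_n$, we obtain
$$
1\ge\sum_n\int_0^{h_n}\gamma\ \ge\ w^2\sum_n\frac{h_n^2}{4+a^2h_n^2}\ \ge\ \frac{w^2h^2}{4+a^2h^2}.
$$
Let $\omega_0=d\pi/(2\sum_nh_n)$. Since $(\sum_nh_n)^2\le dh^2$, we have $\omega_0^2\ge d\pi^2/(4h^2)>2d/h^2$. Hence
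$$
dw^2\le da^2+\frac{4d}{h^2}<2(a^2+\omega_0^2).\tag{6}
$$

*Step 2: two identities.* Write $r=[u]_+$ with $u=D-\Gamma*r$. Almost everywhere, $r'u'=r'^2$ and $ru'=rr'$. Moreover $r$ and $r'$ vanish almost everywhere outside $\{D>0\}$. Integration gives
$$
\int r'^2+\int r'\,(\Gamma*r')=\int r'D_+',\qquad\int r\,(\Gamma*r')=\int rD_+' .
$$
The Fourier transform of $\Gamma$ is $\hat\Gamma=w^2\kappa/\Pi$, where
$$
\kappa(\omega)=2\sum_n\cos(\omega h_n),\qquad\Pi(\omega)=(\alpha+\mathrm i\omega)(\beta+\mathrm i\omega).
$$
Thus
$$
\mathrm{Re}\,\hat\Gamma=\frac{w^2\kappa\,(\alpha\beta-\omega^2)}{|\Pi|^2},\qquad
\mathrm{Re}(\mathrm i\omega\hat\Gamma)=\frac{w^2\kappa\,(\alpha+\beta)\,\omega^2}{|\Pi|^2}.
$$
We add $c_1=(\omega_0^2-\alpha\beta)/(\alpha+\beta)$ times the second identity to the first. By Plancherel's formula,
$$
\frac1{2\pi}\int M(\omega)\,\omega^2|\hat r|^2\,d\omega=\int r'D_+'+c_1\int rD_+',\qquad
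M=1+\frac{w^2\kappa\,(\omega_0^2-\omega^2)}{|\Pi|^2}.\tag{7}
$$

*Step 3: $M$ has a positive lower bound.* For $|\omega|\le\omega_0$ we have $\kappa\ge0$, so $M\ge1$. When $d=2$, this uses
$$
\kappa=4\cos\frac{\omega(h_1+h_2)}2\,\cos\frac{\omega(h_1-h_2)}2 .
$$
Now let $y=\omega^2-\omega_0^2>0$. The Cauchy–Schwarz inequality and the convexity of $x\mapsto\sqrt{x^2+\omega_0^2}$ give
$$
|\Pi|^2=(y+\alpha^2+\omega_0^2)(y+\beta^2+\omega_0^2)\ge y\Big(\sqrt{\alpha^2+\omega_0^2}+\sqrt{\beta^2+\omega_0^2}\Big)^2\ge4y\,(a^2+\omega_0^2).
$$
As $\kappa\le2d$, we get
$$
M\ge1-\frac{dw^2}{2(a^2+\omega_0^2)},
$$
which is positive by (6).

*Step 4: conclusion.* Put
$$
\varrho(t)=(\Gamma*r)(t)-g\,r(t)=\int\Gamma(s)\big(r(t-s)-r(t)\big)\,ds .
$$
The increment $r(\cdot-s)-r$ has $L^2$ norm at most $|s|\,\|r'\|_2$ and uniform norm at most $|s|^{1/2}\|r'\|_2$. So $\|\varrho\|_2+\|\varrho\|_\infty\le C\|r'\|_2$.

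The equation $r=[D-gr-\varrho]_+$ gives $(1+g)r=[D-\varrho]_+$. Therefore
$$
|(1+g)r-D_+|\le|\varrho| .\tag{8}
$$
Since $\int D_+D_+'=0$, it follows that $|\int rD_+'|\le C\|r'\|_2\|D_+'\|_2$. Now (7) and Step 3 yield $\|r'\|_2\le C\|D_+'\|_2$, and (8) gives the claim. For a wide bar, $\|D_+'\|_2=\sqrt\varepsilon\,\|f_+'\|_2$. **End of proof.**

### C.2 Position of the peak

Fix $\eta>0$ such that $f>0$ on $[-3\eta,3\eta]$.

**Lemma 3.** *Let $\nu$ be a fixed signed measure with exponentially decaying tails, total mass $m_0>0$ and mean $\bar s=m_0^{-1}\int s\,d\nu$. Suppose that $Y-m_0D_+\to0$ uniformly as $\varepsilon\to0$, and that $Y=\nu*D_++O(\varepsilon^3)$ for $|\varepsilon t|\le\eta$. Then every maximizer of $Y$ equals $\bar s+O(\sqrt\varepsilon)$.*

**Proof.** Put $x=\varepsilon(t-\bar s)$. By the first assumption, $x\to0$ at a maximizer. For small $x$ and all real $y$,
$$
f_+(x-y)=f(x)-yf'(x)+\tfrac12y^2f''(x)+O(|y|^3).
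$$
We take $y=\varepsilon(s-\bar s)$ and integrate against $\nu$. The linear term disappears, and for some real constant $c_2$,
$$
Y(t)=m_0f(x)+c_2\varepsilon^2+O(\varepsilon^2|x|+\varepsilon^3).
$$
Comparing a maximizer with $t=\bar s$, and using $f''(0)<0$, we get $x^2\le C(\varepsilon^2|x|+\varepsilon^3)$. Hence $x=O(\varepsilon^{3/2})$. **End of proof.**

Let $\mathcal P$ be the pooling measure, which gives the weight $W_j$ to the point $t_j$. It is symmetric and has Gaussian tails. The same is true of the two measures obtained by keeping only even or only odd $j$.

**Lemma 4.** *If $v\ge v_s$, every uniform wave for a wide bar satisfies (4), for BCells and for GCells.*

**Proof.** By (3) and Lemma 2, $r=D_+/(1+g)+O(\sqrt\varepsilon)$. In particular $r>0$ for $|\varepsilon t|\le3\eta$. Hence
$$
r+\Gamma*r=D_++N,
$$
where $N$ is bounded uniformly in $\varepsilon$ and vanishes for $|\varepsilon t|\le3\eta$.

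The function $\Pi+w^2\kappa$ has no real zero, since its imaginary part is $(\alpha+\beta)\omega$ and it is positive at $0$. So $-w^2\kappa/(\Pi+w^2\kappa)$ is analytic and $O(|\omega|^{-2})$ in a strip around the real axis. Its inverse Fourier transform therefore decays exponentially.

It follows that $1/(1+\hat\Gamma)$ is the transform of a measure $\nu$ with exponential tails. Its value and derivative at $\omega=0$ show that $\nu$ has mass $1/(1+g)$ and mean $-gT/(1+g)$.

Now $r=\nu*(D_++N)$, and the GCell voltage is $\mathcal P*\nu*(D_++N)$. In both, the contribution of $N$ is $O(e^{-c/\varepsilon})$ for $|\varepsilon t|\le\eta$. Lemma 3, applied to $\nu$ and to $\mathcal P*\nu$, gives (4). **End of proof.**

Theorem 1(2), with Lemmas 2 and 4, proves part (A) of Theorem 2.

## D Bars slower than the wave

In this appendix $v<v_*$, so $g>1$.

### D.1 A localized perturbation that keeps up with the bar

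The next lemma is a form of a standard construction [15].

**Lemma 5.** *There is a continuous $\varphi\ge0$, independent of $D$, whose support is a compact interval $I$, such that $\max\varphi=\varphi(0)=1$ and $\Gamma*\varphi>\varphi$ on $I$.*

**Proof.** Since $L'(0)<0$ and $L(\lambda)\to\infty$, the function $L$ has a minimum $L_0$ at some $\lambda_0>0$. By (2), $L_0>1$. The kernel $K(s)=e^{-\lambda_0s}\Gamma(s)$ has mass $L_0$, zero first moment, and a finite second moment $m_2$.

Let $\psi(t)=[1-t^2/\ell^2]_+$. On $[-\ell,\ell]$,
$$
K*\psi\ge L_0\psi-m_2/\ell^2 .
$$
This exceeds $\psi$ except where $\psi\le C/\ell^2$, and at such points $\ell-|t|\le C/\ell$. Since $K$ is positive on a neighbourhood of $0$, we have $K*\psi\ge c/\ell$ there. For large $\ell$, therefore, $K*\psi>\psi$ on all of $[-\ell,\ell]$.

We obtain $\varphi$ by translating and normalizing $e^{\lambda_0t}\psi(t)$. **End of proof.**

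### D.2 End of the proof of Theorem 2

*Step 1: the ends of the bar.* Put $E=\Gamma*D_+-D_+$. As $D_+$ has Lipschitz constant $O(\varepsilon)$, we have $E\ge(g-1)D_+-C\varepsilon$. Hence $E\ge\varepsilon$ on $[t_{on}+C_1,t_{off}-C_1]$ for a large fixed $C_1$.

By dominated convergence, locally uniformly in $s\ge0$,
$$
\frac{E(t_{on}+s)}{\varepsilon f'(x_{on})}\to Q(s),\qquad
\frac{E(t_{off}-s)}{\varepsilon|f'(x_{off})|}\to\int\Gamma(y)[s+y]_+\,dy-s\ \ge\ gT .
$$
In particular,
$$
E\ge c\,\varepsilon\quad\text{on }[t_{on}+C_1,t_{off}].\tag{9}
$$

If $v<v_s$, then $\min Q>0$, so $E\ge0$ everywhere. Theorem 1(3) gives (C), and Lemma 3 gives (5).

If $v>v_s$, then $E$ takes a negative value, so $r^-\ne0$.

*Step 2: odd cells respond weakly.* From now on $v_s\le v<v_*$. Take a fixed point $r=[u]_+$, with $u=D-\Gamma*r$. For any $t_0$, set
$$
m=\min_{t_0+I}r,\qquad z=m\,\varphi(\cdot-t_0).
$$
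Then $0\le z\le r$ and $\Gamma*z\ge z$. Since $u=r$ where $r>0$, and $z=0$ elsewhere,
$$
F(r-z)=[u+\Gamma*z]_+\ge r+z,\qquad F(r+z)=[u-\Gamma*z]_+\le r-z .
$$
Lemma 1 gives $r^-(t_0)\le r(t_0)-m$. By Lemma 2, the oscillation of $r$ on $t_0+I$ is $O(\sqrt\varepsilon)$. Hence $r^-=O(\sqrt\varepsilon)$ uniformly.

*Step 3: odd cells are silent in the bulk.* It follows that $r^+=F(r^-)=D_++O(\sqrt\varepsilon)$, and so $\Gamma*r^+=gD_++O(\sqrt\varepsilon)$. As $g>1$, the response $r^-=F(r^+)$ vanishes wherever $D\ge C\sqrt\varepsilon$.

In particular $r^-=0$ for $|\varepsilon t|\le3\eta$, and $r^+=D_++O(e^{-c/\varepsilon})$ for $|\varepsilon t|\le2\eta$. We apply Lemma 3 with the unit mass at $0$ for even BCells, and with the even or odd part of $\mathcal P$ for GCells. This proves (5).

*Step 4: there is no pulse at the offset.* By Step 3, $r^-$ is supported within $C\varepsilon^{-1/2}$ of $t_{on}$ and $t_{off}$. Put $q=r^-\mathbf 1_{t<0}$ and $p=F(q)$. Then $p\ge r^+$, so $F(p)\le r^-$.

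We also have $p\ge D_+-\Gamma*q$. On $[0,t_{off}]$, inequality (9) then gives
$$
D-\Gamma*p\le-E+\Gamma*\Gamma*q\le-c\,\varepsilon+O(e^{-c/\varepsilon})<0 .
$$
So $F(p)=0$ for $t\ge0$, and therefore $F(p)\le q$. Lemma 1 gives $r^-\le q$. Together with $r^-\neq0$ from Step 1, this proves (B). **End of proof.**

### D.3 Proof of Theorem 3

Uniform waves exist by Appendix B, and they satisfy (4) by Lemma 4. Let $r$ be one of them. Let $\tilde r_i$ be the perturbed responses, and put $\zeta_i=(-1)^i(\tilde r_i-r)$.

The Gronwall argument of Appendix B, with $r$ in place of $r^\pm$, gives $\zeta_i\ge0$. Equation (1) then gives
$$
\zeta_i(t)\ge\min\big\{r(t),\ (\gamma*\zeta_{i-1})(t+h)+(\gamma*\zeta_{i+1})(t-h)\big\}.\tag{10}
$$
Let $J$ be the component of $\{r>0\}$ containing $0$. By Lemma 2, it contains $I$ and the interval $\{D\ge C\sqrt\varepsilon\}$.

We have $\zeta_0(0)\ge b(0)>0$. By induction in (10), $\zeta_i>0$ on $J\cap\,]-ih,\infty[$ for $i\ge1$. Hence $\zeta_i>0$ on all of $J$ for large $i$.

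*The perturbation persists.* Choose $s_0>0$ so small that $\Gamma*\varphi\ge\varphi$ still holds when $\gamma$ is replaced by its restriction to $[s_0,1/s_0]$. For $t_1$ large, there is $0<\theta\le\min_Ir$ such that
$$
\zeta_i(t-ih)\ge\theta\,\varphi(t-ih)\qquad\text{for all }i\text{ and all }t\in[t_1-1/s_0,\,t_1].
$$
Indeed, the right-hand side is non-zero for only finitely many $i$, all of them large.

By (10) with the truncated kernel, this inequality extends to $[t_1,t_1+s_0]$. By repetition, it holds for all $t\ge t_1$. Thus
$$
\zeta:=\liminf_{i\to+\infty}\zeta_i\ \ge\ \theta\varphi .
$$

*The perturbation saturates.* The $\zeta_i$, $i\ge1$, have a common Lipschitz constant and are supported in $[t_{on},t_{off}]$. So $\zeta$ is continuous and $\zeta_i\ge\zeta-o(1)$ uniformly.

By Fatou's lemma in (10), $\zeta\ge\min\{r,\Gamma*\zeta\}$. Since $\zeta(0)>0$ and $\Gamma>0$ on $]-h,\infty[$, it follows that $\zeta>0$ on $J$.

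Choose $\rho>1$ with $\Gamma*\varphi\ge\rho\varphi$. Suppose that $t_0+I\subset J$, and put $m=\min_{t_0+I}r$. Let $\theta_0>0$ be the largest number such that $\zeta\ge\theta_0\,\varphi(\cdot-t_0)$. Then
$$
\zeta\ge\min\{m,\rho\theta_0\}\,\varphi(\cdot-t_0),
$$
which forces $\theta_0\ge m$. Hence $\zeta(t_0)\ge r(t_0)-C\sqrt\varepsilon$. At every other $t_0$, we have $r(t_0)=O(\sqrt\varepsilon)$.

Therefore $\tilde r_i=O(\sqrt\varepsilon)$ for all large odd $i$. Step 3 of Section D.2 now applies to these cells and their neighbours, with (1) in place of $F$. The contribution of the remaining cells to $Y_k$ tends to zero as $k\to+\infty$. So (5) holds for all large $k$. **End of proof.**
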